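# Almost Sure Synchronization of Noisy Harmonic Oscillators on Directed Networks of Large In-Degree: A Three-Halves Moment Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study leader-following harmonic oscillators on directed graphs. Each follower compares its velocity with a weighted average over its neighbors, and applies a common gain perturbed by its own white noise. We ask when all networks with a globally reachable leader and sufficiently small weights between followers synchronize almost surely, whatever their size and shape. Without delay, this is decided by the sign of the moment Lyapunov exponent of order $3/2$ of a single follower. If it is negative, all these networks synchronize. If it is positive, the error grows exponentially with probability one on long directed rings of every sufficiently large in-degree. The resulting noise threshold is finite and lies strictly above the mean-square threshold of a single follower. The sufficiency part extends to delays that satisfy an explicit frequency condition.

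## 1. Introduction

Networks of oscillators that adjust to their neighbors are a basic model of collective motion in physics, biology and engineering. The simplest such model consists of harmonic oscillators coupled through their velocities. Ren [1] showed that it synchronizes on every fixed directed graph with a spanning tree. Shang [2] added time delay and multiplicative white noise, and proved that the followers track a globally reachable leader almost surely when both are small. His condition involves a Lyapunov equation for the whole network. It leaves open how much noise can really be tolerated, and whether this amount is independent of the network.

Much has since been learned about related consensus problems. For single integrators with multiplicative noise on undirected graphs, Li, Wu and Zhang [3] showed that almost sure consensus can hold under weaker conditions than mean-square consensus. Zong, Li and Zhang [4] obtained sufficient conditions in the presence of delays. Mean-square thresholds are known for lattices [5] and for equations with delayed diffusion [6]. It is also known that multiplicative noise creates heavy tails [7, 8], and Takeuchi et al. [9] argued that fluctuations of single units raise the Lyapunov exponent of a globally coupled system. To our knowledge, no sharp almost sure criterion covering general directed topologies is available.

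The aim of this paper is to give one. We consider Shang's model with a common total gain and with noise intensities proportional to the weights. We assume that the weights between followers are small, which for equal weights means that the in-degrees are large. Let $g(p)$ be the growth rate of the $p$th moment of the error of one follower attached only to the leader. For zero delay we prove the following.

- If $g(3/2)<0$, every such network with a globally reachable leader synchronizes almost surely (Theorem 1).
- If $g(3/2)>0$, long directed rings of large in-degree diverge almost surely (Theorem 2). This happens although the single follower synchronizes almost surely at every noise level.

The first statement also holds with delay, under the frequency condition (4) below. We prove the second only for zero delay, and we do not decide the case $g(3/2)=0$.

The exponent has a simple heuristic origin. A disturbance travels along a directed path as a pulse of width $\sqrt t$, and creates relative velocities of size $1/t$. The sum of their $p$th powers is about $\int_1^\infty \sqrt t\,t^{-p}\,\mathrm dt$, which is finite exactly when $p>3/2$. Our proof shows that no directed graph is worse than the path. It rests on a resolvent inequality valid for all finite Markov chains (Lemma 1). For divergence, we show that rare bursts of single oscillators have asymptotically uniform phase, and therefore increase the expected logarithm of a slow collective mode.

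Section 2 describes the model. Sections 3 and 4 prove convergence and divergence. Section 5 gives explicit examples, and Section 6 concludes.

## 2. Problem formulation

We write $\mathrm i$ for the imaginary unit and $\|\cdot\|_p$ for the $\ell^p$ norm. Positive constants $c,C$ may change from line to line. They do not depend on the network unless this is indicated.

There are $n$ followers and a leader labeled $0$. Follower $i$ gives weight $P_{ij}\ge0$ to vertex $j\ne i$, with $\sum_{j=0}^nP_{ij}=1$. There is an arc from $j$ to $i$ if $P_{ij}>0$. Put $P=(P_{ij})_{1\le i,j\le n}$ and $M=I-P$.

We call these data a *network* if the leader is globally reachable, that is, if every follower lies on a directed path starting at $0$. Equivalently, $P$ has spectral radius less than one. It is an *$\eta$-network* if all entries of $P$ are at most $\eta$. For example, equal weights and in-degrees at least $d$ give a $1/d$-network.

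Fix $k,a,\sigma>0$ and $\tau\ge0$. Let $w_1,\dots,w_n$ be independent standard Brownian motions. The leader satisfies $\ddot x_0+kx_0=0$, and the followers satisfy the Itô equations

$$\ddot x_i+kx_i+(a+\sigma\dot w_i)\sum_{j=0}^nP_{ij}\big(\dot x_i(t-\tau)-\dot x_j(t-\tau)\big)=0.\tag{1}$$

For the errors $r_i=x_i-x_0$ and $v_i=\dot r_i$, this reads

$$\mathrm dr_i=v_i\,\mathrm dt,\qquad \mathrm dv_i=-kr_i\,\mathrm dt-y_i\,(a\,\mathrm dt+\sigma\,\mathrm dw_i),\qquad y(t)=Mv(t-\tau).\tag{2}$$

The network *synchronizes* if $(r,v)\to0$ almost surely for every continuous initial history.

**Remark 1.** Equation (1) is the model of [2] with coupling weights $aP_{ij}$ and noise intensities $\sigma P_{ij}$. The simulations in [2] also use noise proportional to the weights.

The *single follower* is the network with $n=1$ and $P=0$. Its moment Lyapunov exponent is

$$g(p)=\lim_{t\to\infty}\frac1t\log\sup\ \mathbb E\max_{t-\tau\le s\le t}|(r(s),v(s))|^p,\tag{3}$$

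where the supremum is over histories bounded by one. The limit exists by submultiplicativity.

Our assumption on the delay is

$$\sup_{\omega>0,\ \omega^2\ne k}\ \frac{2a\omega\sin\omega\tau}{\omega^2-k}<1.\tag{4}$$

It holds for $\tau=0$. It also holds if $\tau$ is a multiple of the period $2\pi/\sqrt k$ and $a\tau<1/2$.

**Remark 2.** Condition (4) is a Nyquist-type condition in the spirit of [10], and it is almost necessary even for the mean. Suppose the supremum exceeds one. Then $F(s)=1+(s^2+k)e^{s\tau}/(as)$ has modulus less than one somewhere on the imaginary axis. By the open mapping theorem, $F(s)$ is a root of unity times some $\theta\in(0,1)$ at a point with $\operatorname{Re}s>0$. This number is an eigenvalue of $P$ for a directed ring of groups of size $d$, with weights $\theta/d$ between consecutive groups. So for every $d$ there is a $1/d$-network whose mean error can grow exponentially.

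In the proofs we rescale time so that $k=1$, unless stated otherwise.

## 3. Convergence analysis

We begin with an inequality that involves neither the number of states nor the transition rates.

**Lemma 1.** *Let $Q$ be a square matrix with nonnegative off-diagonal entries, nonpositive row sums and eigenvalues in the open left half-plane. Let $\nu\ge0$ be a row vector with $\|\nu\|_1\le1$. There is an absolute constant $C$ such that, for all $b>0$,*

$$\int_{b\le|\xi|\le 2b}\|\nu(\mathrm i\xi-Q)^{-1}\|_2^2\,\mathrm d\xi\le C/b .$$

**Proof.** By scaling and conjugation it suffices to integrate over $[1,2]$. Fix a Schwartz function $\phi$ whose Fourier transform equals $1$ on $[1,2]$ and is supported in $[1/2,3]$. Put

$$A(t)=\int_0^\infty\phi(t-u)\,\nu e^{uQ}\,\mathrm du .$$

Then $A$ is real analytic and rapidly decreasing. It satisfies $A'=AQ+\phi\nu$ and $\|A''(t)\|_1\le K:=\int|\phi''|$.

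For $\theta\in[0,\pi)$ let $B=\operatorname{Re}(e^{\mathrm i\theta}A)$ and $N=\|B\|_1$. The signs of the entries of $Q$ give $\sum_j\operatorname{sgn}(B_j)(BQ)_j\le0$. Hence $N'\le|\phi|$ almost everywhere. Since $N$ vanishes at $\pm\infty$, we get $\int|N'|\le2\int|\phi|$.

The zeros of the nontrivial coordinates $B_j$ are isolated. Between them $N''\ge-K$, so $(N'|N'|)'\ge-2K|N'|$. At a zero $t$, the function $N'$ jumps upward by $2\sum_{j:B_j(t)=0}|B_j'(t)|$. Thus $N'|N'|$ jumps upward by at least $2\sum_{j:B_j(t)=0}B_j'(t)^2$. Since $N'|N'|$ vanishes at $\pm\infty$,

$$\sum_j\ \sum_{t:\,B_j(t)=0}B_j'(t)^2\le 2K\int|\phi|.\tag{5}$$

Away from its zeros write $A_j=|A_j|e^{\mathrm i\vartheta_j}$. Then $B_j=0$ when $\theta+\vartheta_j\equiv\pi/2\pmod\pi$, and at such times $|B_j'|=|A_j||\vartheta_j'|$. Integrating (5) over $\theta$ and changing variables gives

$$\sum_j\int|A_j|^2|\vartheta_j'|^3\,\mathrm dt\le C.$$

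All frequencies of $A_j$ are at least $1/2$. So Plancherel's theorem gives

$$\int|A_j|^2\vartheta_j'=\operatorname{Im}\int\overline{A_j}A_j'\ge\tfrac12\int|A_j|^2 .$$

By Hölder's inequality, $\int|A_j|^2\le8\int|A_j|^2|\vartheta_j'|^3$. Hence $\int\|A\|_2^2\le C$. The Fourier transform of $A$ is $\hat\phi(\xi)\,\nu(\mathrm i\xi-Q)^{-1}$, and the lemma follows. $\square$

For the rest of this section assume (4) and $g(3/2)<0$. By Hölder's inequality we can fix $p\in(3/2,2)$ with $g(p)<0$. The mean error of the single follower decays exponentially. Therefore

$$H(s)=\frac{ase^{-s\tau}}{s^2+1+ase^{-s\tau}}$$

is the Laplace transform of a bounded, exponentially decaying function $h$. With $\xi=(\omega-1/\omega)/a$, condition (4) gives

$$|H(\mathrm i\omega)|^{-2}=1+\xi^2-2\xi\sin\omega\tau\ge1+c\xi^2.\tag{6}$$

Condition (4) also forces $\sin\tau=0$. So near $\omega=1$,

$$H(\mathrm i\omega)=e^{-\mathrm i\beta(\omega-1)+\varepsilon(\omega)},\qquad \varepsilon(1)=\varepsilon'(1)=0,\qquad \operatorname{Re}\varepsilon\le-c(\omega-1)^2,\tag{7}$$

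where $\varepsilon$ is analytic and $\beta=\pm2/a$.

By the maximum principle, $|H|\le1$ on the closed right half-plane. Hence $I-HP$ is invertible there, and every noiseless network is exponentially stable. Let $G(t)$ be the matrix function with Laplace transform

$$\hat G=HI-HM(I-HP)^{-1}=(1-H)\sum_{l\ge1}H^lP^l .$$

For a function or process $f$ on $[0,\infty)$, define

$$[f]^p=\sum_{l\ge0}\mathbb E\Big(\int_l^{l+1}|f|^2\,\mathrm dt\Big)^{p/2}.$$

**Lemma 2.** *As $\eta\to0$, $\max_i\sum_j[G_{ij}]^p\to0$ uniformly over all $\eta$-networks.*

**Proof.** Fix $i$ and let $\nu$ be the $i$th row of $P$. Norms of vector functions are taken in $L^q(\mathbb R;\ell^q)$.

Split the frequency axis by a smooth partition of unity $\zeta_L$, where $L$ is either $1$ or a power of two above a large constant. The function $\zeta_1$ vanishes near $\pm1$. For $L>1$, $\zeta_L$ is supported where $1/(2L)\le\big||\omega|-1\big|\le2/L$, and $|\zeta_L'|\le CL$. The corresponding piece of the $i$th row of $G$ is

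$$G_L=\sum_{l\ge1}h_{L,l}\,\nu P^{l-1},\qquad \hat h_{L,l}(\omega)=\zeta_L(\omega)\,(1-H(\mathrm i\omega))\,H(\mathrm i\omega)^l .$$

We first bound $h_{L,l}$ by the standard method for convolution powers [11]. Let $L>1$. By (7), near $\omega=1$ the function $e^{\mathrm i\beta l(\omega-1)}\hat h_{L,l}$ is bounded by $CL^{-1}e^{-cl/L^2}$. Its derivative is bounded by $C(1+l/L^2)e^{-cl/L^2}$. The part near $\omega=-1$ is symmetric. Apply Plancherel's theorem and the inequality $\|f\|_{L^1}^2\le C\|\hat f\|_{L^2}\|\hat f'\|_{L^2}$ to a translate of each part. This gives

$$\|h_{L,l}\|_{L^1}+\|h_{L,l}\|_{L^2}\le CL^{-1}e^{-cl/L^2}.$$

The same bound holds for $L=1$. Indeed, $|H|\le1-c$ on the support of $\zeta_1$, and $|H|+|H'|\le C/(1+|\omega|)$ on the imaginary axis.

The vector $\nu P^{l-1}$ has sum at most one and entries at most $\eta$. Summing over $l$, we obtain

$$\|G_L\|_{L^1}\le CL,\qquad \|G_L\|_{L^p}\le CL\eta^{1-1/p}.\tag{8}$$

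Next we claim that, for $L>1$,

$$\int_{\operatorname{supp}\zeta_L}\|\nu(I-H(\mathrm i\omega)P)^{-1}\|_2^2\,\mathrm d\omega\le CL.\tag{9}$$

By symmetry we consider $\omega$ near $1$. Subdivide each step of $P$ into $q$ steps. That is, let $\tilde P$ move $(j,0)\to(j,1)\to\dots\to(j,q-1)$ deterministically, and then move to $(j',0)$ with probability $P_{jj'}$. Place $\nu$ on layer $0$. Then $\nu(I-HP)^{-1}$ is the restriction to layer $0$ of $H^{-1/q}F(\lambda)$, where

$$F(\lambda)=\nu(\lambda+I-\tilde P)^{-1},\qquad \lambda=H^{-1/q}-1 .$$

By (7),

$$\operatorname{Re}\lambda=-\frac{\operatorname{Re}\varepsilon}{q}-\frac{\beta^2(\omega-1)^2}{2q^2}+O(|\omega-1|^3).$$

Fix $q$ large. On the support of $\zeta_L$ we then have $\operatorname{Re}\lambda\asymp L^{-2}$ and $|\operatorname{Im}\lambda|\asymp L^{-1}$, and the derivative of $\operatorname{Im}\lambda$ is bounded away from zero. The function $\|F\|_2^2$ is subharmonic in the right half-plane. Averaging it over discs of radius $cL^{-2}$ bounds the left side of (9) by

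$$CL^2\int_0^{CL^{-2}}\int_{|\xi|\asymp 1/L}\|F(\gamma+\mathrm i\xi)\|_2^2\,\mathrm d\xi\,\mathrm d\gamma .$$

Lemma 1 with $Q=\tilde P-(1+\gamma)I$ now gives (9).

Since $|1-H|\le C/L$ on the support of $\zeta_L$, (9) yields $\|G_L\|_{L^2}^2\le C/L$. Interpolation with (8) gives

$$\|G_L\|_{L^p}^p\le\|G_L\|_{L^1}^{2-p}\|G_L\|_{L^2}^{2p-2}\le CL^{3-2p}.$$

So the $L^p$ norm of every row of $G$ is at most $C\sum_L\min\{L\eta^{1-1/p},L^{3/p-2}\}$. This tends to zero with $\eta$, because $p>3/2$.

Finally, $G=(h-h*h)P+h*(PG)$. Since $h$ is bounded and decays exponentially, $[h*f]\le C\|f\|_{L^p}$. The rows of $PG$ are subconvex combinations of the rows of $G$, and $\sum_jP_{ij}^p\le\eta^{p-1}$. The lemma follows. $\square$

We write $K*(f\,\mathrm dw)$ for the process $\int_0^tK(t-s)f(s)\,\mathrm dw(s)$.

**Lemma 3.** *All processes below are adapted and locally square integrable.*

*(a) For deterministic kernels $K_j$,* $\ \big[\sum_jK_j*(f_j\,\mathrm dw_j)\big]^p\le C\sum_j[K_j]^p[f_j]^p$.

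*(b) If $Y=f-\frac\sigma a\,h*(Y\,\mathrm dw_i)$, then $[Y]\le C[f]$.*

*Both statements also hold on a finite horizon.*

**Proof.** (a) Apply the Burkholder–Davis–Gundy inequality in the Hilbert space $L^2[l,l+1]$, and use the subadditivity of $x^{p/2}$. The $l$th term on the left is then at most

$$C\sum_j\sum_{l'\le l}\|K_j\|_{L^2[l-l'-1,\,l-l'+1]}^p\ \mathbb E\|f_j\|_{L^2[l',l'+1]}^p .$$

Now sum over $l$.

(b) We have $Y(t)=f(t)+v(t-\tau)$, where $(r,v)$ solves the single follower equation with zero history and the extra forcing $-\sigma f\,\mathrm dw_i$.

Suppose first that $f$ is supported in $[l,l+1)$. The Burkholder–Davis–Gundy inequality on short intervals gives $\mathbb E\sup_{t\le l+1}|(r,v)|^p\le C[f]^p$. Afterwards the equation is unforced. Since $g(p)<0$, the contribution of $[l',l'+1]$ to $[Y]^p$ is at most $Ce^{-c(l'-l)}[f]^p$. A general $f$ is a sum of such pieces, and we conclude by the inequalities of Minkowski and Young.

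The finite-horizon versions follow by causality. $\square$

We can now state our first main result.

**Theorem 1.** *Suppose that (4) holds and $g(3/2)<0$. There is $\eta=\eta(k,a,\sigma,\tau)>0$ such that every $\eta$-network synchronizes. Its error decays exponentially with probability one, at a rate that may depend on the network.*

**Proof.** Let $\varphi$ be the initial history, and let $y^0$ be the process $y$ of the noiseless network. The transfer matrix from the noises $y_j\,\mathrm dw_j$ to $y$ is $-\frac\sigma a HM(I-HP)^{-1}$. Variation of constants therefore gives

$$y_i=f_i-\frac\sigma a\,h*(y_i\,\mathrm dw_i),\qquad f_i=y_i^0+\frac\sigma a\sum_jG_{ij}*(y_j\,\mathrm dw_j).$$

By Lemmas 2 and 3, if $\eta$ is small enough then on every finite horizon

$$\max_i[y_i]\le C\max_i[y_i^0]+\tfrac12\max_i[y_i].$$

Hence $[y_i]\le C_P\|\varphi\|_\infty$ on the infinite horizon, where $C_P$ depends on the network.

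Lemma 3(a), applied to the noiseless fundamental solution, gives the same bound for $[r_i]$ and $[v_i]$. Let $\varphi_l$ be the history at time $l$. Equation (2) and the Burkholder–Davis–Gundy inequality then give

$$\|\varphi\|_\infty^p\le\mathcal V(\varphi):=\sum_{l\ge0}\mathbb E\|\varphi_l\|_\infty^p\le C_P\|\varphi\|_\infty^p .$$

As in Datko's argument, the Markov property yields

$$\mathbb E\mathcal V(\varphi_1)=\mathcal V(\varphi)-\|\varphi\|_\infty^p\le(1-C_P^{-1})\mathcal V(\varphi).$$

So $\mathbb E\sup_{l\le t\le l+1}\|(r,v)\|_2^p$ decays exponentially in $l$. The Borel–Cantelli lemma completes the proof. $\square$

## 4. Divergence analysis

Throughout this section $\tau=0$. In the coordinate $z=v+\mathrm ir$, the single follower satisfies

$$\mathrm dz=\mathrm iz\,\mathrm dt-\operatorname{Re}z\,(a\,\mathrm dt+\sigma\,\mathrm dw).\tag{10}$$

Let $\mathcal L$ be its generator. The noise moves the direction of $z$ except on the two axes, where the drift turns it at unit speed. So the direction satisfies the Lie algebra rank condition and is controllable. The following classical result applies.

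**Lemma 4** ([12]). *The limit $\lambda=\lim t^{-1}\log|z_t|$ exists almost surely for every $z_0\neq0$. It is the mean of $\mathcal L\log|z|$ under the unique stationary law of the direction, which has a smooth density. The function $g$ is convex, with $g(0)=0$ and $g'(0)=\lambda$. For each $p>0$ there is a function $\psi_p$, homogeneous of degree $p$ and smooth and positive away from $0$, with $\mathcal L\psi_p=g(p)\psi_p$.*

**Lemma 5.** *For all $a,\sigma>0$ we have $\lambda<0$.*

**Proof.** The slope $u=v/r$ satisfies $\mathrm du=-(1+au+u^2)\,\mathrm dt-\sigma u\,\mathrm dw$. Let $\pi$ be its stationary density. Then $u^2\pi$ is bounded, and

$$(1+au+u^2)\pi+\tfrac{\sigma^2}2(u^2\pi)'=J:=\pi(0).$$

The bounded function $D=u^2\pi-Ju^2/(1+u^2)$ satisfies

$$\tfrac{\sigma^2}2D'+\Big(1+\frac au+\frac1{u^2}\Big)D=-Ju\Big(\frac a{1+u^2}+\frac{\sigma^2}{(1+u^2)^2}\Big).$$

The integrating factor $|u|^{2a/\sigma^2}e^{2(u-1/u)/\sigma^2}$ vanishes at $0^+$ and at $-\infty$. Hence $J=0$ would force $\pi=0$. So $J>0$, and $uD(u)<0$ for $u\ne0$.

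Now $\log|z|=\log|r|+F(u)$ with $F(u)=\frac12\log(1+u^2)$. Integration by parts gives

$$\int_{-b}^b(\mathcal LF)\pi\,\mathrm du=\Big[\tfrac{\sigma^2}2u^2\pi F'-JF\Big]_{-b}^b\to0\qquad(b\to\infty).$$

Since $\mathcal L\log|r|=u$, we get $\lambda=\lim_b\int_{-b}^bu\pi\,\mathrm du=\int D(u)u^{-1}\,\mathrm du<0$. $\square$

Until the end of the proof of Theorem 2 we assume $g(3/2)>0$. By Lemmas 4 and 5 there is $\alpha\in(0,3/2)$ with $g(\alpha)=0$ and $g(p)>0$ for $p>\alpha$. Let $S_b$ be the first time that $|z_t|\ge b$. Define

$$\chi_T=\sigma\int_0^Te^{-\mathrm it}\operatorname{Re}z_t\,\mathrm dw,\qquad\chi=\chi_\infty .$$

The integral converges because $\lambda<0$. Part (c) of the next lemma is a continuous-time counterpart of the rotation invariance of tails of complex perpetuities [13].

**Lemma 6.** *(a) We have $\mathbb P_z(S_b<\infty)\asymp\min\{1,(|z|/b)^\alpha\}$ and $\mathbb E_z|\chi_{S_b}|^2\le C|z|^\alpha b^{2-\alpha}$.*

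*(b) For $1\le T\le\infty$, $u\in\mathbb C$ and $t>0$, we have $\mathbb P_z(|u+\chi_T|\le t)\le Ct^2/|z|^2$.*

*(c) Fix $b>0$, an integer $j\ne0$ and a bounded measurable $f$. Then, as $z\to0$,*

$$F(z):=\mathbb E_z\big[e^{\mathrm ijS_b}f(z_{S_b});\,S_b<\infty\big]=o(|z|^\alpha).$$

**Proof.** (a) We may assume $|z|<b$. The process $\psi_\alpha(z_{t\wedge S_b})$ is a bounded martingale, and $z_t\to0$. This gives the first statement. The second follows from $g(2)>0$ and

$$g(2)\,\mathbb E\int_0^{t\wedge S_b}\psi_2(z_s)\,\mathrm ds\le\mathbb E\psi_2(z_{t\wedge S_b})\le Cb^{2-\alpha}\psi_\alpha(z).$$

(b) The process $Z=z+e^{\mathrm it}\chi_t$ satisfies $\dot Z=\mathrm iZ-av$. So $(v,r,Z)$ solves a linear equation in $\mathbb R^4$ with noise field $-\sigma v\partial_v$.

The system $\dot r=v$, $\dot Z=\mathrm iZ-av$ is controllable by $v$. Hence the iterated brackets of the drift with $\partial_v$, together with $\partial_v$, span $\mathbb R^4$. When $z\ne0$, either $v$ or its derivative along the drift is nonzero. By Leibniz's rule, the same spanning property then holds for $v\partial_v$. This is Hörmander's condition.

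For smooth coefficients with bounded derivatives, this condition gives a transition density that is jointly continuous and rapidly decreasing in the final point. These properties are locally uniform in $t>0$ and in the initial point [14]. In particular they hold for $(z_1,\chi_1)$, uniformly over $|z|=1$.

Given $z_1$, the variable $\chi_T-\chi_1$ is independent of $\chi_1$. So $\chi_T$ has a uniformly bounded density when $|z|=1$. Scaling gives (b).

(c) Let $q_t(z,z')$ be the transition density of (10). By (a), $|F|\le C\psi_\alpha$. Put $\Lambda=\limsup_{z\to0}|F(z)|/\psi_\alpha(z)$. For $1\le t\le1+2\pi$, the Markov property gives

$$F(z)=e^{\mathrm ijt}\,\mathbb E_zF(z_t)+O(|z|^2),$$

because $\mathbb P_z(S_b\le t)=O(|z|^2)$. Average this over $t$. Let $z\to0$ along a sequence that attains $\Lambda$ and has $z/|z|\to\theta$. Scaling and Fatou's lemma give

$$\Lambda\psi_\alpha(\theta)\le\Lambda\int\Big|\frac1{2\pi}\int_1^{1+2\pi}e^{\mathrm ijt}q_t(\theta,z')\,\mathrm dt\Big|\,\psi_\alpha(z')\,\mathrm dz'.$$

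We have $\int q_t(\theta,z')\psi_\alpha(z')\,\mathrm dz'=\psi_\alpha(\theta)$, and $q_t$ is nonnegative and continuous in $t$. So the last integral is strictly less than $\psi_\alpha(\theta)$. Hence $\Lambda=0$. $\square$

The next lemma shows that many small independent followers increase the expected logarithm of a complex amplitude.

**Lemma 7.** *Run independent copies of (10) from finitely or countably many points $z_i$, with $0<\Theta:=\sum|z_i|^\alpha<\infty$. Let $|\ell_i|=1$, and put $\Sigma_T=\sum\ell_i\chi_T^i$ and $\Sigma=\Sigma_\infty$. There are constants $C_0>0$ and $\delta,c_0\in(0,1)$ such that the following hold for all $u\in\mathbb C$.*

*(a) For $b,t>0$ and $T\le\infty$,*

$$\mathbb P(|\Sigma_T|>b)\le C\Theta b^{-\alpha},\qquad \mathbb P(|u+\Sigma|\le t)\le e^{-c\Theta b^{-\alpha}}+Ct^2b^{-2}.$$

*(b)* $\mathbb E\log|u+\Sigma|\ge\log(|u|+\Theta^{1/\alpha})-C_0$.

*(c) If $\sup|z_i|\le\delta|u|$, then* $\mathbb E\log|u+\Sigma|\ge\log|u|+c_0\min\{\Theta/|u|^\alpha,1\}$.

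**Proof.** It suffices to treat finite families. The first bound in (a) then gives convergence of the series in probability. Together with Lemma 6(b), it also gives uniform integrability of the logarithms.

*Step 1.* Let $\Omega_b$ be the event that some copy reaches modulus $b$. By Lemma 6(a),

$$\mathbb P(\Omega_b)\le C\Theta b^{-\alpha},\qquad\mathbb P(\Omega_b^c)\le e^{-c\Theta b^{-\alpha}}.$$

On $\Omega_b^c$, the sum $\Sigma_T$ equals $\sum\ell_i\chi^i_{T\wedge S_b}$, whose second moment is at most $C\Theta b^{2-\alpha}$. On $\Omega_b$, apply Lemma 6(b) to the copy of least index that reaches $b$, from its hitting time onward. This gives $\mathbb P(|u+\Sigma|\le t\mid\Omega_b)\le Ct^2b^{-2}$. Part (a) follows.

Taking $b=\sqrt t$, the same estimates give

$$\mathbb P(|u+\Sigma|\le t)\le C\Theta t^{1-\alpha/2}\qquad(|u|=1,\ t\le1/2).\tag{11}$$

For (b), scale so that $\max\{|u|,\Theta^{1/\alpha}\}=1$. Then $\mathbb E\log^-|u+\Sigma|\le C$, either by (11) or by (a) with $b=\sqrt t$.

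For a single copy we also have the lower bound

$$\mathbb P_z(|\chi|\ge b)\ge\tfrac12\mathbb P_z(S_{Cb}<\infty)\ge c(|z|/b)^\alpha\qquad(|z|\le b),\tag{12}$$

by Lemma 6(a) and (b).

*Step 2.* Let $\phi$ be the convolution of $\log|\cdot|$ with a smooth radial probability density supported in the disc of radius $\epsilon\le1/2$. Then $\phi$ is radial and subharmonic, its derivatives are bounded, and

$$0\le\phi(u)-\log|u|\le\log^+(\epsilon/|u|).\tag{13}$$

Put $\Gamma(u,z)=\mathbb E_z\phi(u+\chi)-\phi(u)$. We claim that, for fixed $\epsilon$ and $K\ge1$,

$$\Gamma(u,z)\ge\big(cK^{-\alpha}\mathbf 1_{\{|u|\le K\}}-o(1)\big)|z|^\alpha\qquad(z\to0),\tag{14}$$

uniformly in $u$, with $c$ independent of $\epsilon$ and $K$.

Stopping at $S_1$ and using Taylor's formula and Lemma 6(a), we get $|\mathbb E_z\nabla\phi(u+\chi)-\nabla\phi(u)|\le C_\epsilon|z|^\alpha$. So $\Gamma(\cdot,z)$ has Lipschitz constant at most $C_\epsilon|z|^\alpha$.

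Let $|z|<b<1$ and $S=S_b$. The strong Markov property gives

$$\Gamma(u,z)=\mathbb E\phi(u+\chi_S)-\phi(u)+\mathbb E\big[\Gamma(e^{\mathrm iS}(u+\chi_S),z_S);\,S<\infty\big].$$

Since $\mathbb E\chi_S=0$, the first difference is at least $-C_\epsilon b^{2-\alpha}|z|^\alpha$. Deleting $\chi_S$ in the last term changes it by at most

$$C_\epsilon b^\alpha\,\mathbb E[|\chi_S|;S<\infty]\le C_\epsilon b|z|^\alpha,$$

by the Cauchy–Schwarz inequality and Lemma 6(a).

The variable $\chi$ depends real-linearly on the initial point, and $|\phi(u+x)-\phi(u)|\le C_\epsilon+\log(1+|x|)$. By dominated convergence, $\Gamma$ is continuous, and $\Gamma(u,z')\to0$ as $u\to\infty$, uniformly for $|z'|=b$. Thus the functions $(\theta,z')\mapsto\Gamma(e^{\mathrm i\theta}u,z')$, for $u\in\mathbb C$, form a precompact family of continuous functions on a torus. Approximate them by trigonometric polynomials and apply Lemma 6(c). Uniformly in $u$, we obtain

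$$\mathbb E[\Gamma(e^{\mathrm iS}u,z_S);S<\infty]=\mathbb E[\bar\Gamma(u,z_S);S<\infty]+o(|z|^\alpha),$$

where

$$\bar\Gamma(u,z')=\mathbb E_{z'}\Big[\frac1{2\pi}\int_0^{2\pi}\phi(u+e^{\mathrm i\theta}\chi)\,\mathrm d\theta-\phi(u)\Big].$$

The expression in brackets is nonnegative by subharmonicity. By (13) it is at least $\log2$ if $|u|\le K$ and $|\chi|\ge2K$. So (12) gives $\bar\Gamma(u,z_S)\ge c(b/K)^\alpha\mathbf 1_{\{|u|\le K\}}$. Multiply by $\mathbb P(S<\infty)\ge c(|z|/b)^\alpha$. Letting first $z\to0$ and then $b\to0$ proves (14).

*Step 3.* To prove (c), let $|u|=1$. If $\Theta$ exceeds a suitable constant $\Theta_0$, use (b). Otherwise, (a) provides $K=K(\Theta_0)$ such that each partial sum of $u+\Sigma$ has modulus at most $K$ with probability at least $1/2$. Add the copies one at a time and use (14), (13) and (11). We get

$$\mathbb E\log|u+\Sigma|\ge\big(\tfrac c2K^{-\alpha}-o(1)-C\epsilon^{1-\alpha/2}\big)\Theta ,$$

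where $o(1)\to0$ as $\delta\to0$ for fixed $\epsilon$. Choose $\epsilon$ small and then $\delta$ small. $\square$

We now define the networks that diverge. The ring $\mathcal R(d,m)$ consists of $m$ cyclically ordered groups of $d$ followers. Each follower gives weight $(1-m^{-2})/d$ to each member of the preceding group, and weight $m^{-2}$ to the leader. This is a $1/d$-network.

Fix $p$ with $\max\{\alpha,1\}<p<3/2$. On the ring let $z=M(v+\mathrm ir)$, so that $y=\operatorname{Re}z$. Writing $y\,\mathrm dW$ for the vector $(y_i\,\mathrm dw_i)_i$, we have

$$\mathrm dz=\mathrm iz\,\mathrm dt-M(ay\,\mathrm dt+\sigma y\,\mathrm dW).\tag{15}$$

Put $\ell_i=e^{2\pi\mathrm il/m}$ for $i$ in group $l$. Then $\ell^TM=\mu\ell^T$, where $\mu=1-(1-m^{-2})e^{2\pi\mathrm i/m}$. For large $m$, the equation $s^2+a\mu s+1=0$ has a root $s=\mathrm i-a\mu/2+O(m^{-2})$. The collective mode $U=\ell^T(v-r/s)$ satisfies

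$$\mathrm dU=sU\,\mathrm dt-\sigma\sum_i\ell_iy_i\,\mathrm dw_i,\qquad\operatorname{Re}s=O(m^{-2}).\tag{16}$$

Define

$$\rho=\|z\|_p/|U|\in(0,\infty],\qquad R=(|U|^p+\|z\|_p^p)^{1/p}.$$

We have $|\mu|\asymp1/m$ and $|\mu U|\le C\|z\|_1$. So Hölder's inequality gives, in every nonzero state,

$$\rho^p\ge c\,d^{1-p}m^{1-2p}.\tag{17}$$

Since $p<3/2$, on a long ring this is much larger than the damping in (16).

Let $\bar z=\mathbb Ez$ and $\bar y=\operatorname{Re}\bar z$. Let $z^*$ be the solution of

$$\mathrm dz_i^*=\mathrm iz_i^*\,\mathrm dt-y_i^*(a\,\mathrm dt+\sigma\,\mathrm dw_i)+a(P\bar y)_i\,\mathrm dt,\qquad y^*=\operatorname{Re}z^*,\quad z^*(0)=z(0).$$

Its coordinates are independent, and its mean is $\bar z$. For a vector process $X$, let $\|X\|_{(T)}$ be the $\ell^p$ norm of the vector with entries $(\mathbb E\sup_{t\le T}|X_i|^2)^{1/2}$. By Minkowski's inequality, $\mathbb E\sup_{t\le T}\|X\|_p^2\le\|X\|_{(T)}^2$.

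**Lemma 8.** *The following hold with constants independent of $d$ and of large $m$.*

*(a) $\|z\|_{(T)}+\|z^*\|_{(T)}\le C_T\|z(0)\|_p$ and $\|z-z^*\|_{(T)}\le C_Td^{1/p-1}\|z(0)\|_p$.*

*(b) $\mathbb E\|z^*(T)\|_p^p\ge ce^{g(p)T}\|z(0)\|_p^p$ for $T\ge1$, with $c$ independent of $T$.*

*(c) For each $T$, every moment of $\sup_{t\le T}|\log(R(t)/R(0))|$ is bounded uniformly in the initial state.*

**Proof.** (a) The matrix $P$ is a contraction on every $\ell^q$, $1\le q\le\infty$. The first bound follows from Doob's $L^2$ inequality on consecutive short intervals.

The difference $z-z^*$ solves (15) with zero initial value and the extra forcing $aP(y^*-\bar y)\,\mathrm dt+\sigma P(y^*\mathrm dW)$. Put $B_j^2=\mathbb E\sup_{t\le T}|z_j^*|^2$. By independence, the $i$th coordinate of the integrated forcing has a supremum of $L^2$ norm at most $C_T(\sum_jP_{ij}^2B_j^2)^{1/2}$. The second bound follows, because

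$$\sum_i\Big(\sum_jP_{ij}^2B_j^2\Big)^{p/2}\le\sum_{i,j}P_{ij}^pB_j^p\le d^{1-p}\|B\|_p^p .$$

(b) For $t\le1$, write $z_i^*(T)=\Phi z_i^*(t)+\Xi$. Here $\Phi$ is the flow of (10) over $[t,T]$, and $(\Phi,\Xi)$ is independent of $z_i^*(t)$. Conditional Jensen's inequality and Lemma 4 give

$$2^p\,\mathbb E|z_i^*(T)|^p\ge\mathbb E|\Phi(z_i^*(t)-\bar z_i(t))|^p\ge ce^{g(p)T}\,\mathbb E|z_i^*(t)-\bar z_i(t)|^p.$$

The covariance $\gamma_i=\mathbb E[(z_i^*-\bar z_i)w_i]$ satisfies $\gamma_i'=\mathrm i\gamma_i-a\operatorname{Re}\gamma_i-\sigma\bar y_i$, with $\gamma_i(0)=0$. So $X(t)=\int_0^t\bar y$ satisfies

$$\sup_{t\le1}|X_i(t)|^p\le C\sup_{t\le1}|\gamma_i(t)|^p\le Ce^{-g(p)T}\,\mathbb E|z_i^*(T)|^p .$$

Integrating the mean of (15) twice gives

$$X(t)+aM\int_0^tX(t')\,\mathrm dt'+\int_0^t(t-t')X(t')\,\mathrm dt'=t\operatorname{Re}z(0)-\tfrac{t^2}2\operatorname{Im}z(0).$$

Taking $t=1/2$ and $t=1$, we get $\|z(0)\|_p\le C\sup_{t\le1}\|X(t)\|_p$. This proves (b).

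(c) By (a) and (16), $\mathbb E\sup_{t\le T}R^2\le C_TR(0)^2$. For the lower bound, note that $R$ is a norm of $(U,z)$ and is $C^1$ away from zero. In this norm the drift has size at most $CR$, and the coefficient of $\mathrm dw_j$ has size at most $C|y_j|$. Also $\|y\|_2\le R$. Itô's formula for convex functions gives $\mathrm dR\ge-CR\,\mathrm dt+R\,\mathrm dN$, where $N$ is a continuous martingale with $\mathrm d\langle N\rangle\le C\,\mathrm dt$. Hence $\log(R(t)/R(0))\ge N(t)-Ct$. $\square$

We are ready for the second main result.

**Theorem 2.** *Suppose that $\tau=0$ and $g(3/2)>0$. There is $d_0$ such that, for every $d\ge d_0$ and all sufficiently large $m$, the ring $\mathcal R(d,m)$ satisfies*

$$\liminf_{t\to\infty}\frac1t\log\|(r(t),v(t))\|_2>0$$

*almost surely, for every nonzero initial error.*

**Proof.** Take $C_0,\delta,c_0$ from Lemma 7, and put $\kappa=c_0/2$ and $C_1=C_0+1$. Define

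$$V=\begin{cases}\log|U|+\kappa\rho^p,&\rho<\delta,\\ \log R-C_1,&\rho\ge\delta.\end{cases}$$

Then

$$\log R-C_1\le V\le\log R+1,\qquad V\ge\log|U|-C_1\mathbf 1_{\{\rho\ge\delta\}}.\tag{18}$$

We show that, from every state, $V$ increases in expectation within a bounded time.

*Step 1: small $\rho$.* By Lemma 8, fix an integer $T_0$ such that $\mathbb E\|z(T_0)\|_p^p\ge12\|z(0)\|_p^p$ for all large $d$ and $m$. Let $\rho=\rho(0)<\delta$, and normalize $|U(0)|=1$. By (16),

$$U(T_0)=e^{sT_0}U(0)(1+\Delta),\qquad\mathbb E\Delta=0,\qquad\mathbb E|\Delta|^2+\mathbb E\|z(T_0)\|_p^2\le C\rho^2 .$$

The event $\{|\Delta|\le1/2,\ \|z(T_0)\|_p\le\delta/4\}$ fails with probability at most $C\rho^2$. On this event, for large $m$, we have $\rho(T_0)<\delta$ and

$$V(T_0)\ge-Cm^{-2}+\operatorname{Re}\Delta-|\Delta|^2+\tfrac\kappa4\|z(T_0)\|_p^p .$$

By Hölder's inequality, the complement contributes $O(\rho^2)$ to the expectations of $\Delta$ and $\|z(T_0)\|_p^p$. By Lemma 8(c) and (18), it contributes $O(\rho^{7/4})$ to that of $V(T_0)$. Therefore

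$$\mathbb EV(T_0)-V(0)\ge2\kappa\rho^p-C\rho^{7/4}-Cm^{-2}.$$

So there is $\delta'\in(0,\delta)$ such that

$$\mathbb EV(T_0)-V(0)\ge\kappa\rho^p-Cm^{-2}\qquad\text{whenever }\rho\le\delta'.\tag{19}$$

*Step 2: the remaining states.* We claim that there is an integer $J$ with the following property. If $d,m\ge J$ and $\rho\ge\delta'$, then $\mathbb EV(T)\ge V(0)+1/J$ for some integer $1\le T\le J$.

Suppose not, and choose a counterexample with $R(0)=1$ for each $J$. Along this sequence $d,m\to\infty$, and

$$\limsup_J\big(\mathbb EV(T)-V(0)\big)\le0\quad\text{for every integer }T\ge1.\tag{20}$$

Relabel the followers so that $|z_i(0)|$ is nonincreasing, pad with zeros, and use the same Brownian motions for all $J$. Pass to a subsequence along which $U(0)\to u$, $z_i(0)\to z_i$, each $\ell_i$ converges, and

$$\|z(0)\|_p^p\to\sum_i|z_i|^p+D,\qquad D\ge0 .$$

We keep the name $\ell_i$ for the limits. Let $\Phi_i$ be the flow of (10) driven by $w_i$.

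We first note that if initial data converge in $\ell^p$ to $(z_i)$, then the solutions of (15) converge to $(\Phi_i(t)z_i)$ in $\|\cdot\|_{(T)}$. For finitely supported data this follows from Lemma 8(a) and

$$\|P\bar y\|_p\le d^{1/p-1}\|\bar y\|_1\le C_Td^{1/p-1}\|z(0)\|_1 .$$

The general case follows by approximation, again using Lemma 8(a).

*Case $D>0$.* Split $z(0)=z'+z''$, where $z'$ consists of a slowly increasing number of leading coordinates. We can arrange that $z'\to(z_i)$ in $\ell^p$, $\|z''\|_p^p\to D$ and $\|z''\|_\infty\to0$.

Let $z^*$ start from $z''$. Then $\sup_i\mathbb E|z_i^*(T)|^2\to0$, and so $\sum_i\mathbb E|z_i^*(T)|^2\to0$ by Lemma 8(a). The variables $|z_i^*(T)|^p$ are independent. The von Bahr–Esseen inequality with exponent $2/p$ shows that their sum minus its mean tends to zero in probability.

By Lemma 8, the solution of (15) from $z''$ thus has $p$th power norm at least $ce^{g(p)T}D$ at time $T$, with probability tending to one. Each of its coordinates tends to zero, while the solution from $z'$ converges in $\ell^p$. So the same lower bound, with a smaller $c$, holds for their sum $z(T)$. By (18) and Lemma 8(c),

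$$\liminf_J\mathbb EV(T)\ge p^{-1}\log(ce^{g(p)T}D)-C_1 .$$

Since $V(0)\le1$, this contradicts (20) for large $T$.

*Case $D=0$.* Now $z(0)\to(z_i)$ in $\ell^p$, and $z_1\ne0$ because $\rho\ge\delta'$. Since $s\to\mathrm i$, (16) gives

$$e^{-sT}U(T)\to u_T:=u-\sum_i\ell_i\chi_T^i\quad\text{in }L^2 .$$

Put $\rho_T=\|(\Phi_i(T)z_i)_i\|_p/|u_T|$. By (18), Lemma 8(c) and Fatou's lemma,

$$\liminf_J\mathbb EV(T)\ge\mathbb E\log|u_T|-C_1\mathbb P(\rho_T\ge\delta).\tag{21}$$

Lemma 6(b), applied to the first copy, shows that the variables $\log^-|u_T|$, $T\ge1$, are uniformly integrable. Let $\Theta=\sum|z_i|^\alpha$.

Suppose that $\Theta=\infty$. For each $K$, independence gives

$$\limsup_{T\to\infty}\mathbb P(|u_T|\le t)\le\sup_{u'}\mathbb P\Big(\Big|u'+\sum_{i\le K}\ell_i\chi^i\Big|\le t+1\Big).$$

By Lemma 7(a), the right side tends to zero as $K\to\infty$. Hence $\mathbb E\log|u_T|\to\infty$, and (21) contradicts (20).

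Suppose that $\Theta<\infty$. By Lemma 7(a), $u_T\to u-\Sigma$ in probability, and this limit is almost surely nonzero. Each $\Phi_i(T)z_i$ tends to zero, and

$$\mathbb E\sum_{i>K}|\Phi_i(T)z_i|^\alpha\le C\sum_{i>K}|z_i|^\alpha$$

uniformly in $T$. As $p>\alpha$, it follows that $\rho_T\to0$ in probability. So the lower limit of the right side of (21), as $T\to\infty$, is at least $\mathbb E\log|u-\Sigma|$. After passing to a further subsequence, there are two possibilities.

- If $\rho(0)\ge\delta$ throughout, then $V(0)=-C_1$. Lemma 7(b) gives $\mathbb E\log|u-\Sigma|\ge-C_0=V(0)+1$.
- If $\rho(0)<\delta$ throughout, then $\rho(0)\to\rho_0\in[\delta',\delta]$ and $V(0)\to\log|u|+\kappa\rho_0^p$. Here $\Theta/|u|^\alpha\ge\rho_0^\alpha\ge\rho_0^p$. Lemma 7(c) gives $\mathbb E\log|u-\Sigma|\ge\log|u|+2\kappa\rho_0^p$.

Both possibilities contradict (20). This proves the claim.

*Step 3.* Fix a large $d$. By (17), the right side of (19) is at least

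$$c\,d^{1-p}m^{1-2p}-Cm^{-2}.$$

This is positive for all large $m$, because $p<3/2$. Together with Step 2, we obtain $\gamma>0$ such that every state admits an integer $1\le T\le T_1:=\max\{J,T_0\}$ with $\mathbb EV(T)\ge V(0)+\gamma$.

Use the least such $T$ repeatedly to define stopping times $t_0=0<t_1<\cdots$. By (18) and Lemma 8(c), the increments of $V(t_j)$ have bounded conditional second moments. The strong law for martingales gives $\liminf V(t_j)/j\ge\gamma$ almost surely. By Lemma 8(c) and the Borel–Cantelli lemma, the oscillation of $\log R$ on $[t_j,t_{j+1}]$ is $o(j)$. Hence $\liminf t^{-1}\log R(t)\ge\gamma/T_1$. Since $R$ is a norm of $(r,v)$, the theorem follows. $\square$

**Remark 3.** The correction $\kappa\rho^p$ follows the usual idea of building Lyapunov functions from moment exponents near an invariant set, as in [15]. The oscillatory dynamics enters through Lemma 6(c). It makes the contribution of a burst asymptotically rotation invariant, so that the subharmonicity of $\log|u|$ can be used.

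Combining the two theorems gives an exact noise threshold.

**Corollary 1.** *Let $\tau=0$. There is $\sigma_c=\sigma_c(a,k)$, with $2a<\sigma_c^2<\infty$, such that:*

*(i) if $\sigma<\sigma_c$, there is $\eta>0$ for which all $\eta$-networks synchronize;*

*(ii) if $\sigma>\sigma_c$, then for every $\eta>0$ there is an $\eta$-network on which every nonzero initial error grows exponentially with probability one.*

*For fixed $a$, we have $\sigma_c^2\to16a/5$ as $k\to\infty$.*

**Proof.** We first show that $g=g(3/2)$ is strictly increasing in $\sigma$. Let $\psi=\psi_{3/2}$, and let $\tilde\psi$ be its greatest convex minorant. The function $z\mapsto e^{-gt}\mathbb E_z\tilde\psi(z_t)$ is convex and at most $\psi$, so it is at most $\tilde\psi$. With $\theta=\min\tilde\psi/\psi>0$, the process $e^{-gt}(\tilde\psi-\theta\psi)(z_t)$ is therefore a nonnegative supermartingale. It vanishes identically when started from a minimizing direction. By controllability, $\tilde\psi=\theta\psi$, so $\psi$ is convex.

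Raising $\sigma$ to $\sigma'$ adds $\frac12(\sigma'^2-\sigma^2)v^2\psi_{vv}$ to $\mathcal L\psi$. This term is nonnegative, and it is positive on an open set of directions. By controllability and compactness, the new process satisfies $\mathbb E_z\psi(z_T)\ge(1+c)e^{gT}\psi(z)$ for some $T$ and all $z$. This proves strict monotonicity.

Put $\sigma_c=\sup\{\sigma:g(3/2)<0\}$. Then (i) and (ii) follow from Theorems 1 and 2.

The single follower satisfies

$$\frac{\mathrm d}{\mathrm dt}\mathbb E(kr^2+v^2)=(\sigma^2-2a)\,\mathbb Ev^2 .$$

So $g(2)=0$ at $\sigma^2=2a$, which is its mean-square threshold. By convexity and Lemma 5, $g(3/2)<0$ there. This inequality persists for slightly larger $\sigma$, because the limit in (3) is an infimum of continuous functions of $\sigma$. Thus $\sigma_c^2>2a$.

For finiteness take $k=1$ and $u=v-r$. Then

$$\mathcal L|u|^{3/2}=\tfrac32|u|^{-1/2}\Big(u^2-(a+2)uv+\tfrac{\sigma^2}4v^2\Big)\ge\tfrac32\Big(1-\frac{(a+2)^2}{\sigma^2}\Big)|u|^{3/2}.$$

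The Itô–Tanaka formula gives $g(3/2)>0$ for $\sigma>a+2$.

Finally, return to general $k$ and write $v+\mathrm i\sqrt k\,r=\varrho e^{\mathrm i\theta}$. The generator is $\sqrt k\,\partial_\theta+\mathcal L_1$, where $\mathcal L_1$ does not depend on $k$. We have $\mathcal L_1\varrho^p=Q(\theta)\varrho^p$, with

$$Q(\theta)=p\cos^2\theta\,\Big(-a+\tfrac{\sigma^2}2\big(1+(p-2)\cos^2\theta\big)\Big).$$

Let $\bar Q$ be the mean of $Q$, and let $f$ be periodic with $f'=\bar Q-Q$. The function $\Psi=\varrho^p(1+f/\sqrt k)$ satisfies $\mathcal L\Psi=(\bar Q+O(k^{-1/2}))\Psi$. Hence

$$g(p)=p\Big(-\frac a2+\frac{(3p-2)\sigma^2}{16}\Big)+O(k^{-1/2}).\tag{22}$$

At $p=3/2$ the leading term changes sign at $\sigma^2=16a/5$. $\square$

## 5. Examples

We illustrate the results with formula (22). Take $a=1$, $\tau=0$ and $k$ large.

First let $\sigma^2=3$. As $k\to\infty$, we have $g(2)\to1/2$ and $g(3/2)\to-3/64$. The variance of even a single follower grows exponentially. Nevertheless, every network with equal weights and sufficiently large in-degrees synchronizes almost surely, whatever its size.

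Next let $\sigma^2=4$. Now $g(1)\to-1/4$ and $g(3/2)\to3/16$. A single follower synchronizes both almost surely and in first absolute moment. The expected error of every network also tends to zero. Yet long directed rings of large in-degree diverge with probability one, although every follower in them is linked directly to the leader.

## 6. Conclusion

We have studied velocity-coupled harmonic oscillators with a common noisy gain, a globally reachable leader and small weights between followers. Without delay, almost sure synchronization of all such directed networks is decided by the sign of $g(3/2)$, apart from the case $g(3/2)=0$. A negative sign remains sufficient for delays satisfying (4). Whether the exponent $3/2$ is also sharp for positive delays is open. So is the threshold when the weights between followers are not small.
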